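# How Much Can Adaptive Hashing Certify? A Sauer–Shelah Lemma for Short Parity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive hashing bounds a model count from below using parity constraints chosen to suit the solution set. We ask what the best such choice achieves when each constraint has at most $w$ variables. We require every hash cell to contain a solution, so that $m$ constraints witness $2^m$ solutions. For $w=1$ the answer is the Sauer–Shelah lemma, which loses at least half of the exponent in the worst case. We show that the loss decays exponentially in $w$, and we determine the rate. For fixed $\alpha\in(0,1)$ and $w$ and large $n$, every set of $2^{\alpha n}$ assignments to $n$ variables admits $(\alpha-O_\alpha(\theta^{2w}))n$ such constraints, where $\theta=1-2H^{-1}(\alpha)$. This loss is optimal up to a factor $O_\alpha(w)$. For a set of density $2^{-d}$, length five allows $n-O(d+\log n)$ constraints, and in the worst case no length improves the order of this loss. As a consequence, one tailored matrix can replace variance reduction by repetitions, at five times the length and a logarithmic loss. These are existence results. For downward closed sets, the matrix in the first result can be computed from one uniform solution.

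## 1 INTRODUCTION

Hashing-based model counters add random parity constraints to a formula and test whether a solution survives [Gomes et al., 2006]. Short constraints are easier for the solver but divide the solutions less evenly [Ermon et al., 2014]. Kuck et al. [2019] proposed choosing them with the solution set in view. They describe an ideal hash function whose cells all hold equally many solutions, set it aside as unattainable, and approximate it using estimated marginals. Separately, they reduce variance by averaging over repetitions. This leaves a basic question. *With complete knowledge of the solution set, how large a lower bound can constraints of a given length certify?*

For a lower bound it suffices that no cell is empty. As an example, take the assignments to $n$ variables with fewer than $n/2-\sqrt n$ ones, which are about 2% of all assignments. With constraints of length one, fewer than $n/2$ can be imposed before some cell is empty. Length two falls short of $n$ by at least about $2\sqrt n$. We show that length five reaches $n-O(\log n)$, for this set and for every other set of the same size.

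Existing guarantees mostly concern hash families fixed in advance. For sets of size $2^{\Omega(n)}$, constraints of logarithmic length give two-sided estimates [Zhao et al., 2016, Meel and Akshay, 2020]. Achlioptas and Theodoropoulos [2017] use constant length, at a cost that depends on a variance parameter of the family. Ivrii et al. [2015] tailor constraints by restricting them to an independent support.

In combinatorics, the two extreme lengths are understood. Length one is the lemma of Sauer [1972] and Shelah [1972]. With unrestricted length, Alon et al. [1999] show that a set of size $Cm2^m$ can be mapped linearly onto $\mathbb F_2^m$; see Lund [2026] for recent two-sided results. In coding theory, codes of bounded degree achieve the rate-distortion bound [Martinian and Wainwright, 2006], and short checks force a gap from optimal performance [Gallager, 1963, Sason and Urbanke, 2003, Iceland and Samorodnitsky, 2015]. Those results concern Hamming balls or independent noise. We know of no earlier near-lossless theorem that fills every cell for arbitrary sets at constant length.

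Our main observation is that only a small set of variables, which we call a hub, needs to be tailored. Attaching four hub variables to each constraint turns a hash function of exponentially large variance into one with no empty cell. This has three consequences.

1. For sets of size $2^{\alpha n}$, with $\alpha$ fixed and $n$ large, the length needed to certify $2^{(\alpha-\varepsilon)n}$ solutions is independent of $n$. We find it up to a factor $1+o(1)$ as $\varepsilon\to0$ (Theorem 1).
2. For dense sets, length five is as good in the worst case as unrestricted length, up to a constant factor in the loss (Theorem 2 and Proposition 3).
3. Tailoring can simulate repetitions (Corollary 1).

We also show that independent samples and exact marginals do not suffice to find such constraints in general, although one sample suffices for downward closed sets.

## 2 BACKGROUND

**Cells and Occupancy.** Logarithms and entropies are in base 2, $H$ also denotes the binary entropy function, and $|x|$ is Hamming weight. Let $S\subseteq\mathbb F_2^n$ be nonempty and let $A\in\mathbb F_2^{m\times n}$. The *length* of $A$ is its largest row weight. Its *cells* are the sets $\{x\in S:Ax=b\}$. Its *occupancy* is $|A(S)|/2^m$, the fraction of nonempty cells. Define

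$$\mathrm{vc}_w(S)=\max\{m:\text{ some }A\in\mathbb F_2^{m\times n}\text{ of length at most }w\text{ has }A(S)=\mathbb F_2^m\}.$$

Then $\mathrm{vc}_w(S)\le\log|S|$, and $\mathrm{vc}_1$ is the VC dimension. A matrix of occupancy one realizes the ideal of Kuck et al. exactly on a subset of $2^m$ solutions. If their basic lower bound algorithm is run on its initial rows with solution cutoff one, it passes every level up to $m$ with certainty.

For $\alpha\in(0,1)$, we define $p\in(0,1/2)$ and $\theta\in(0,1)$ by

$$H(p)=\alpha,\qquad \theta=1-2p.$$

The Sauer–Shelah lemma gives $\mathrm{vc}_1(S)\ge pn$ when $|S|\ge2^{\alpha n}$. Hamming balls show that this is asymptotically tight, and $p<\alpha/2$.

**Variance.** For $X,X'$ independent and uniform on a set $F$, let

$$\kappa(A,F)=2^m\Pr[AX=AX'].$$

This is $\mathbb Ef^2$, where $f$ is the density of $AX$ relative to the uniform distribution. Thus $\kappa-1$ is the relative variance of the size of a random cell. Since $\kappa-1=\mathbb E(f-1)^2$, it also bounds the fraction of empty cells.

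Besides standard entropy and concentration inequalities, we use two-function hypercontractivity [O'Donnell, 2014, Chapters 9 and 10]. For $0\le\rho\le1$, let $T_\rho$ be the noise operator that flips each bit independently with probability $(1-\rho)/2$. With norms taken under the uniform distribution,

$$\langle f,T_\rho g\rangle\le\|f\|_{1+\rho}\|g\|_{1+\rho}.\tag{1}$$

## 3 TAILORED HASHING

**Hubs.** For a set $J$ of variables and an assignment $z$ to $J$, the *fiber* $S_z$ consists of the solutions extending $z$. We call $J$ a *$q$-hub* if every fiber has at least $q^{|J|}|S|$ elements. The following is a form of the soft Sauer–Perles–Shelah lemma of Ordentlich and Shayevitz [2014]. We prove it for completeness.

**Lemma 1.** *If $0<p\le1/2$, $|S|\ge2^{nH(p)}$ and $1\le\ell<pn$, then $S$ has a $(p-\ell/n)$-hub of size $\ell$. (Proof in Section 7.1.)*

**Filling Every Cell.** Algorithm 1 starts from a base matrix whose variance may be exponentially large. Its first step leaves only a small fraction of the cells empty. The remaining steps merge cells until none is empty, using the squaring argument of Alon et al. [1999]. Merging would ordinarily require long constraints. We avoid this by using about $\sqrt{n\log n}$ hub variables as a lookup table. Throughout,

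$$t=\lceil\log n\rceil,\qquad R=2\lceil4\sqrt{n\ln n}\,\rceil.$$

---

**Algorithm 1** Tailored Matrix

**Inputs:** disjoint sets of variables $J_0,J_1$ with $|J_0|=R$, and a base matrix $B\in\mathbb F_2^{m\times n}$.

1. For each $i\le m$, draw $a_i,a_i'\in J_1$ independently and uniformly. Let $\Phi$ consist of the $m$ *heavy* rows $(Bx)_i+x_{a_i}+x_{a_i'}$ and the $R$ *light* rows $x_j$ for $j\in J_0$.
2. Give each row $i$ of $\Phi$ an independent uniform label $g_i\in\mathbb F_2^t$. Fail unless every nonzero element of $\mathbb F_2^t$ is the sum of the labels of two light rows.
3. Let $V=\{c\in\mathbb F_2^{m+R}:\sum_ic_ig_i=0\}$. Find a basis of $V$ in which each vector involves either one heavy row and at most two light rows, or at most five light rows alone. Let $G$ have this basis as its rows.

**Output:** $G\Phi$.

---

**Proposition 1.** *Let $n$ exceed an absolute constant, and suppose $m+R\le n$, $w\ge1$, $D\ge1$ and $|J_1|\ge768D$. Let $B$ be a random matrix of length at most $w$. Suppose that for every assignment $z$ to $J_0\cup J_1$, the fiber $S_z$ is nonempty and $\mathbb E\,\kappa(B,S_z)\le2^D$. Then Algorithm 1 runs in polynomial time, and with probability at least $1/2$ it returns a matrix with $m+R-t$ rows, length at most $w+4$, and occupancy one on $S$. (Proof in Section 7.2.)*

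**The Optimal Length.** As base matrices we use the regular ensemble of Gallager [1963]. For $w$ dividing $n$, a *layer* consists of the $n/w$ block parities of a uniformly random ordered partition of the variables into blocks of size $w$. Stack $w$ independent layers and keep the first $m$ rows.

**Lemma 2.** *Fix $\alpha\in(0,1)$, and let $w$ be even and sufficiently large in terms of $\alpha$. If $w$ divides $n$, $(\alpha-w^{-2})n\le m\le n$, and $F\subseteq\mathbb F_2^n$ has $|F|\ge2^m$, then this ensemble satisfies*

$$\mathbb E\,\kappa(B,F)\le(n+1)^{w+1}\,2^{C_1\theta^{2w}n},\qquad C_1=2e^{2/\theta^2}.$$

*(Proof in Section 7.3.)*

Hamming balls limit what any matrix can do, however irregular it is.

**Proposition 2.** *For $0<r<1/2$, $w\ge1$ and $S=\{x\in\mathbb F_2^n:|x|\le rn\}$,*

$$\mathrm{vc}_w(S)\le\frac{nH(r)}{1+r^2(1-2r)^{2w}/(16w)}.$$

*(Proof in Section 7.4.)*

The two exponents agree, which gives our main result.

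**Theorem 1.** *For every $\alpha\in(0,1)$ there are $c,C>0$ such that, for every $w\ge1$ and all $n\ge n_0(\alpha,w)$,*

$$\alpha-C\theta^{2w}\ \le\ \frac1n\min_{|S|\ge2^{\alpha n}}\mathrm{vc}_w(S)\ \le\ \alpha-\frac{c\,\theta^{2w}}{w}.$$

*(Proof in Section 7.5.)*

For fixed $\alpha$, the least length that guarantees $(\alpha-\varepsilon)n$ constraints for all large $n$ is therefore

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log(1/\theta)}\qquad(\varepsilon\to0).$$

## 4 TAILORING IN PLACE OF REPETITIONS

**Dense Sets.** When $S$ is dense, the base matrix can simply read the variables outside the hub.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $d\ge0$, every $S\subseteq\mathbb F_2^n$ with $|S|\ge2^{n-d}$ satisfies*

$$\mathrm{vc}_5(S)\ge n-C(d+\log n).$$

*(Proof in Section 7.6.)*

Equivalently, $S$ meets every coset of some linear code of dimension $O(d+\log n)$ that is defined by checks of weight at most five. Both terms in the loss are necessary, and length two is not enough.

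**Proposition 3.** *For large $n$ and $6\le d\le n$, some $S\subseteq\mathbb F_2^n$ with $|S|\ge2^{n-d}$ has $\mathrm{vc}_n(S)\le n-\max\{d-1,\frac12\log n\}$ and $\mathrm{vc}_2(S)\le n-2\sqrt n+1$. (Proof in Section 7.7.)*

**Removing Repetitions.** With $T$ trials and $K$ repetitions, the algorithm of Kuck et al. inspects $Q=TK$ cells at level $m$. It can pass the level only if one of them is nonempty. The next statement holds for every nonempty solution set, whatever its size.

**Corollary 1.** *Suppose a procedure inspects $Q$ cells of matrices with $m\ge2$ rows and length at most $w$. The matrices may be chosen adaptively, but each right-hand side is uniform given its matrix and the past. If the procedure finds a nonempty cell with probability at least $1/2$, then*

$$\mathrm{vc}_{5w}(S)\ge m-C\log(2Qm).$$

*Proof.* By a union bound, some matrix $A$ of length at most $w$ has occupancy at least $1/(2Q)$. Apply Theorem 2 to $A(S)\subseteq\mathbb F_2^m$ and compose the two matrices. ∎

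Thus polynomially many repetitions can be replaced by one fixed matrix at a cost of $O(\log n)$ constraints. Even $2^{o(n)}$ repetitions cost only $o(n)$.

## 5 WHAT SAMPLES REVEAL

For a given size bound, the hub is the only part of our construction that depends on $S$. Hashing lower bounds are valid for any matrix, so a poor guess at the hub affects only tightness. Call $S$ *downward closed* if changing a one to a zero never leaves $S$. The independent sets of a graph are an example.

**Proposition 4.** *Fix $\alpha$ and $w$. Given one uniform sample from a downward closed set $S$ with $|S|\ge2^{\alpha n}$ and $n$ large, a randomized polynomial-time algorithm finds a matrix attaining the lower bound of Theorem 1 with probability at least $1/3$. (Proof in Section 7.8.)*

For general sets the situation is different.

**Proposition 5.** *Fix $\alpha$ and $w$, and put $\beta=((1-\alpha)/2)^w$. Let $1\le k=2^{o(n)}$ and let $n$ be large. Consider any randomized rule that sees the exact marginals and $k$ independent uniform solutions, and returns an $m\times n$ matrix of length at most $w$. There is a set $S$ with $|S|\ge2^{\alpha n}$ on which the occupancy is at most $200k^22^{-\beta m/2}$ with probability at least $0.99-e^{-\beta^2m/(2w)}$. (Proof in Section 7.9.)*

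With polynomially many samples, the occupancy thus drops below any given inverse polynomial after $O(\log n)$ constraints, although Theorem 1 provides linearly many when $w$ is a large enough constant.

**Remark 1.** Proposition 5 concerns independent uniform samples. Solutions returned by a solver under earlier hash constraints need not have this distribution, and the proposition does not cover them.

## 6 CONCLUSIONS

For sets of exponential size, tailored constraints of constant length can certify nearly the whole exponent with no empty cell, and Hamming balls are the worst case to exponential order. Our constants are large, and we make no claim about solver performance or about upper bounds on the count. Three questions remain open: whether the factor $w$ in Theorem 1 can be removed, whether length three or four suffices in Theorem 2, and whether a SAT oracle can find a hub efficiently for general formulas.

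## References

- D. Achlioptas and P. Theodoropoulos. Probabilistic model counting with short XORs. In *SAT*, 2017.
- N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, and G. Tardos. Linear hash functions. *Journal of the ACM*, 46(5), 1999.
- S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Low-density parity constraints for hashing-based discrete integration. In *ICML*, 2014.
- R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- C. P. Gomes, A. Sabharwal, and B. Selman. Model counting: A new strategy for obtaining good bounds. In *AAAI*, 2006.
- E. Iceland and A. Samorodnitsky. On coset leader graphs of LDPC codes. *IEEE Transactions on Information Theory*, 2015. arXiv:1402.5051.
- A. Ivrii, S. Malik, K. S. Meel, and M. Y. Vardi. On computing minimal independent support and its applications to sampling and counting. *Constraints*, 2015.
- J. Kuck, T. Dao, S. Zhao, B. Bartan, A. Sabharwal, and S. Ermon. Adaptive hashing for model counting. In *UAI*, 2019.
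- B. Lund. Two-sided linear hashing and quadratic density bounds for smooth lattice coverings. arXiv:2609.20351, 2026.
- E. Martinian and M. J. Wainwright. Low density codes achieve the rate-distortion bound. In *Data Compression Conference*, 2006.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.
- K. S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- O. Ordentlich and O. Shayevitz. An upper bound on the sizes of multiset-union-free families. arXiv:1412.8415, 2014.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
- I. Sason and R. Urbanke. Parity-check density versus performance of binary linear block codes over memoryless symmetric channels. *IEEE Transactions on Information Theory*, 2003.
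- N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.
- S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41, 1972.
- S. Zhao, S. Chaturapruek, A. Sabharwal, and S. Ermon. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016.

## 7 Appendix

### 7.1 Proof of Lemma 1

The down-shift in coordinate $i$ changes $x_i$ from one to zero in each $x\in S$ for which the result is not already in $S$. It preserves $|S|$.

Fix $J$. If $i\notin J$, the shift preserves all fiber sizes. If $i\in J$, view the fibers as subsets of the cube on the variables outside $J$. The shift replaces pairs of them by their union and intersection. In neither case does the smallest fiber grow. Repeated shifting ends in a downward closed set, so we may assume that $S$ is downward closed. The smallest fiber is then the one over the all-ones assignment.

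Let $X$ be uniform on $S$. Subadditivity and concavity give $nH(p)\le H(X)\le nH(\mathbb E|X|/n)$, so $\mathbb E|X|\ge pn$. For a uniform $\ell$-set $J$, Jensen's inequality gives

$$\Pr[X_j=1\text{ for all }j\in J]=\mathbb E\frac{\binom{|X|}{\ell}}{\binom n\ell}\ge\mathbb E\left(\frac{(|X|-\ell)_+}{n}\right)^{\ell}\ge\left(p-\frac\ell n\right)^\ell.$$

Some $J$ attains at least this average. ∎

### 7.2 Proof of Proposition 1

Write $L=|J_1|$ and $N=m+R$.

**Most cells of $\Phi$ are nonempty.** Fix an assignment $v$ to $J_0$. Draw $U$ uniformly from $\mathbb F_2^{J_1}$, and then draw $X$ uniformly from $S_{(v,U)}$. The heavy rows take the value $BX+PU$, where row $i$ of $P$ is $e_{a_i}+e_{a_i'}$. Let $\kappa_v$ be $2^m$ times the collision probability of this value, for given $B$ and $P$. Let $f_u$ be the density of $BX$ given $U=u$.

For fixed $u,u'$ and random $P$, the bits of $P(u+u')$ are independent, and each equals one with probability $(1-\rho)/2$, where

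$$\rho=\Big(\frac1L\sum_{a\in J_1}(-1)^{u_a+u'_a}\Big)^2.$$

Hence $\mathbb E_P\kappa_v=\mathbb E_{u,u'}\langle f_u,T_\rho f_{u'}\rangle$.

For any density $f$, Jensen's inequality under the measure with density $f$ gives $\mathbb Ef^{1+\rho}\le(\mathbb Ef^2)^\rho$. By (1) and the AM–GM inequality,

$$\langle f_u,T_\rho f_{u'}\rangle\le\left(\frac{\|f_u\|_2^2+\|f_{u'}\|_2^2}{2}\right)^{2\rho/(1+\rho)}.$$

The exponent is at most one, so the expectation over $B$ is at most $2^{2D\rho}$.

For uniform $u,u'$, the quantity $\rho$ is the square of an average $Y$ of $L$ independent signs. With $\Gamma$ a standard Gaussian and $0\le\lambda<L/2$,

$$\mathbb Ee^{\lambda Y^2}=\mathbb Ee^{\sqrt{2\lambda}\,\Gamma Y}\le\mathbb Ee^{\lambda\Gamma^2/L}=(1-2\lambda/L)^{-1/2}.$$

Taking $\lambda=2D\ln2$ gives $\mathbb E\kappa_v\le1+3D/L\le1+1/256$.

Let $\eta_0$ be the fraction of empty cells of $\Phi$. It is at most the average over $v$ of $\kappa_v-1$. By Markov's inequality, $\eta_0\le1/64$ with probability at least $3/4$.

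**Merging removes the empty cells.** Let $z_s\in\mathbb F_2^N$ list the $s$-th bits of the labels. The vectors $z_1,\dots,z_t$ are uniform, mutually independent, and independent of $\Phi$. Let $E_i$ be the complement of $\Phi(S)+\mathrm{span}(z_1,\dots,z_i)$, and let $\eta_i$ be its density.

Since $E_{i+1}=E_i\cap(E_i+z_{i+1})$, the conditional expectation of $\eta_{i+1}$ is $\eta_i^2$. So, except with probability $\sum_{i\ge0}2^{-i-4}=1/8$, we have $\eta_{i+1}\le2^{i+4}\eta_i^2$ for all $i$. The numbers $\xi_i=2^{i+5}\eta_i$ then satisfy $\xi_{i+1}\le\xi_i^2$.

If $\eta_0\le1/64$, then $\xi_0\le1/2$, and so $\xi_t\le2^{-2^t}\le2^{-N}$. This forces $\eta_t=0$, that is,

$$\Phi(S)+\mathrm{span}(z_1,\dots,z_t)=\mathbb F_2^N.\tag{2}$$

**Step 2 rarely fails.** Split the light rows into two halves of size $r=R/2$. The expected number of pairs with equal labels in the first half is at most $r^2/(2n)$. So that half has at least $r/2$ distinct labels, except with probability $r/n$.

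Given this, a fixed element of $\mathbb F_2^t$ fails to be a sum of one label from each half with probability at most

$$(1-r/2^{t+1})^r\le e^{-r^2/(4n)}\le n^{-4}.$$

By a union bound, Step 2 fails with probability at most $r/n+2n^{-3}$, which is below $1/8$ for large $n$.

**The basis in Step 3 exists.** Suppose Step 2 succeeds. For each nonzero $g\in\mathbb F_2^t$, choose light rows $i,i'$ with $g_i+g_{i'}=g$ and put $\pi(g)=e_i+e_{i'}$. Put $\pi(0)=0$. Choose light rows $i_1,\dots,i_t$ whose labels form a basis of $\mathbb F_2^t$. The vectors

$$e_i+\pi(g_i)\quad(i\le N),\qquad\pi(g)+\pi(g+g_{i_s})+e_{i_s}\quad(g\in\mathbb F_2^t,\ s\le t)$$

lie in $V$ and have the required form.

Work modulo their span. The second family expresses every $\pi(g)$ as a sum of vectors $e_{i_s}$, and the first family then does the same for every $e_i$. So the span has codimension at most $t$. Since $V$ has codimension exactly $t$, the span equals $V$. Gaussian elimination extracts a basis in polynomial time.

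**Conclusion.** The matrix $G$ has $N-t$ independent rows, and $\ker G=V^\perp=\mathrm{span}(z_1,\dots,z_t)$. By (2), $G\Phi(S)=\mathbb F_2^{N-t}$. Each row of $G\Phi$ has weight at most $\max\{(w+2)+2,\,5\}=w+4$. The total failure probability is at most $1/4+1/8+1/8$. ∎

### 7.3 Proof of Lemma 2

We first bound the typical overlap of two solutions, by conditioning as in correlation rounding [Raghavendra and Tan, 2012].

**Claim.** *Let $|F|\ge2^{(\alpha-\nu)n}$, and let $X,X'$ be independent and uniform on $F$. If $\Pr[|X+X'|=i]\ge2^{-\nu n}$, then $|1-2i/n|\le\theta^2+3\nu+\sqrt{2\nu}$.*

To prove the claim, condition on $|X+X'|=i$. Then $H(X,X')\ge2\log|F|-\nu n$. Put $W_j=(X_{<j},X'_{<j})$ and

$$\Sigma=\sum_j\big[H(X_j\mid W_j)+H(X'_j\mid W_j)\big].$$

The chain rule gives $H(X,X')\le\Sigma\le H(X)+H(X')\le2\log|F|$. Therefore

$$\Sigma\ge(2\alpha-3\nu)n,\qquad\sum_jI(X_j;X_j'\mid W_j)=\Sigma-H(X,X')\le\nu n.$$

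Let $\mu_j$ and $\mu_j'$ be the means of $(-1)^{X_j}$ and $(-1)^{X_j'}$ given $W_j$. Put $\tau=\frac1{2n}\sum_j\mathbb E(\mu_j^2+\mu_j'^2)$. The function

$$\varphi(s)=H\Big(\frac{1-\sqrt s}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{s^k}{2k(2k-1)}$$

is concave, has slope at most $-1/2$, and satisfies $\varphi(\theta^2)=\alpha$. By Jensen's inequality, $\varphi(\tau)\ge\Sigma/(2n)\ge\alpha-3\nu/2$. Hence $\tau\le\theta^2+3\nu$.

Pinsker's inequality, followed by Jensen's inequality, gives

$$|1-2i/n|=\Big|\frac1n\sum_j\mathbb E(-1)^{X_j+X_j'}\Big|\le\frac1n\sum_j\mathbb E|\mu_j\mu_j'|+\sqrt{2\nu}\le\tau+\sqrt{2\nu}.$$

This proves the claim.

**Collision probabilities.** Write $\mathbb E\kappa=\sum_{i=0}^n2^m\pi_ir_i$, where $\pi_i=\Pr[|X+X'|=i]$ and $r_i=\Pr[Bz=0]$ for a vector $z$ of weight $i$. Since $w$ is even, $r_i=r_{n-i}$. Put $\delta=\min(i,n-i)/n$. We use three estimates:

$$2^m\pi_i\le\binom n{\delta n},\qquad r_i\le(n+1)^w\Big(\frac{1+(1-2\delta)^w}2\Big)^m,\qquad r_i\le(2w\delta)^{2\delta n}.\tag{3}$$

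The first holds because $|F|\ge2^m$.

For the second, each layer sees a uniform vector of weight $\delta n$. Such a vector is an i.i.d. Bernoulli$(\delta)$ vector conditioned on an event of probability at least $1/(n+1)$, and there are at most $w$ layers.

For the third, a layer vanishes only if the $j=\delta n$ ones can be matched in pairs within blocks. There are at most $j^{j/2}$ matchings. Exposing positions pair by pair, each matching occurs with probability at most $(2w/n)^{j/2}$. For large $w$, the matrix contains four complete layers.

It suffices to bound each term $2^m\pi_ir_i$ by $(n+1)^w2^{C_1\theta^{2w}n}$. The terms with $\delta=0$ are at most one.

*Case $0<\delta\le1/(4ew^2)$.* By the first and third estimates, the term is at most $(4ew^2\delta)^{\delta n}\le1$.

*Case $1/(4ew^2)\le\delta\le p/2$.* The term is at most $(n+1)^w2^{nH(\delta)-m\psi(\delta w)}$, where $\psi(x)=1-\log(1+e^{-2x})$ is concave and increases from 0 to 1. Fix $\alpha_0\in(H(p/2),\alpha)$, and choose $x_0$ with $\alpha_0\psi(x_0)=H(p/2)$. For large $w$ we have $m\ge\alpha_0n$.

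If $\delta w\ge x_0$, then $\alpha_0\psi(\delta w)\ge H(p/2)\ge H(\delta)$. Otherwise, for large $w$, concavity gives

$$\alpha_0\psi(\delta w)\ge\delta wH(p/2)/x_0\ge\delta\log(4e^2w^2)\ge H(\delta).$$

Either way, the term is at most $(n+1)^w$.

*Case $\delta\ge p/2$.* The term is at most $(n+1)^w\pi_i2^{2n(1-2\delta)^w}$. If $\pi_i<2^{-n/w^2}$, this is at most $(n+1)^w$, since $2(1-p)^w\le w^{-2}$ for large $w$. Otherwise the claim with $\nu=w^{-2}$ gives $1-2\delta\le\theta^2+2/w$. Hence $(1-2\delta)^w\le e^{2/\theta^2}\theta^{2w}$, as required. ∎

### 7.4 Proof of Proposition 2

We combine Gallager's entropy bound for short checks with a sequential coupling in the style of Marton [1986].

Suppose $A$ has $m$ rows, length at most $w$, and occupancy one. Choose one element of $S$ from each cell, and let $X$ be uniform on the chosen elements. Then $AX$ is uniform and $H(X)=m$. Put $\Delta=nH(r)-m$.

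Every point of $S$ has probability at least $2^{-nH(r)}$ under $\mathrm{Ber}(r)^n$, so $\mathrm{KL}(X\,\|\,\mathrm{Ber}(r)^n)\le\Delta$. Let $r_j=\Pr[X_j=1\mid X_{<j}]$. The chain rule and Pinsker's inequality give

$$\sum_j\mathbb E(r_j-r)^2\le\frac{\ln2}2\,\Delta.\tag{4}$$

Define

$$\epsilon_j=\begin{cases}(r_j-r)/r_j&\text{if }r_j>r\text{ and }X_j=1,\\(r-r_j)/(1-r_j)&\text{if }r_j<r\text{ and }X_j=0,\\0&\text{otherwise.}\end{cases}$$

Then $\epsilon_j\le|r_j-r|/r$. Given $X$, flip each bit $j$ independently with probability $\epsilon_j$. Conditional on $X_{<j}$ and the earlier flips, the new bit $j$ is $\mathrm{Ber}(r)$. So the resulting vector has law $\mathrm{Ber}(r)^n$.

Now flip every bit once more, independently with probability $\sigma=1/(4w)$. Write $X+Z$ for the final vector.

Given $X$, the bits $Z_j$ are independent with means $\sigma+\epsilon_j(1-2\sigma)$. Bounding relative entropy by $\chi^2$ divergence and using (4),

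$$I(X;Z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z\mid X)\,\|\,\mathrm{Ber}(\sigma)^n\big)\le\sum_j\frac{\mathbb E\epsilon_j^2}{\sigma\ln2}\le\frac{2w\Delta}{r^2}.$$

It follows that

$$H(A(X+Z))\ge H(AX\mid Z)\ge m-2w\Delta/r^2.$$

On the other hand, the signs $(-1)^{X_j+Z_j}$ are i.i.d. with mean $(1-2r)(1-\frac1{2w})$. So the sign of each row parity has mean at least $(1-2r)^w/2$, and the parity has entropy at most $1-(1-2r)^{2w}/8$.

Summing over rows and comparing the two bounds gives $\Delta\ge mr^2(1-2r)^{2w}/(16w)$, which is the assertion. ∎

### 7.5 Proof of Theorem 1

**Lower bound.** Let $v$ be the largest even integer not exceeding $w-4$. By enlarging $C$, we may assume that $v$ is large in terms of $\alpha$. Put

$$D=(C_1+1)\theta^{2v}n,\qquad L=\lceil768D\rceil,\qquad\ell=L+R,\qquad m=\lfloor\alpha n-\ell\log(8/p)\rfloor.$$

For large $n$ we have $\ell=O_\alpha(\theta^{2v}n)$. Hence $\ell\le pn/4$, $m\ge(\alpha-v^{-2}/2)n$, and $m+R\le n$.

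Lemma 1 supplies a $(p/8)$-hub of size $\ell$. Each of its fibers has at least $2^m$ elements. Split the hub into $J_0$ and $J_1$, of sizes $R$ and $L$.

Append fewer than $v$ variables that are identically zero, so that $v$ divides the number of variables. Draw $B$ as in Lemma 2 with length $v$, and then delete the added columns. For large $n$, that lemma gives $\mathbb E\kappa(B,S_z)\le2^D$ for every fiber.

Proposition 1 now yields a matrix of length at most $v+4\le w$ and occupancy one, with $m+R-t\ge m$ rows. Since $v\ge w-5$, we have $m\ge(\alpha-C\theta^{2w})n$.

**Upper bound.** Let $r=p+n^{-1/2}$. For large $n$, the ball of radius $rn$ has at least $2^{nH(\lfloor rn\rfloor/n)}/(n+1)\ge2^{\alpha n}$ elements. After division by $n$, the bound of Proposition 2 tends to $\alpha/(1+x)\le\alpha-\alpha x/2$, where $x=p^2\theta^{2w}/(16w)$. So $c=\alpha p^2/64$ works. ∎

### 7.6 Proof of Theorem 2

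Let $\Lambda=d+\log n$. We may assume that $\Lambda/n$ is below a small absolute constant, since otherwise a large $C$ makes the statement trivial. In particular $n$ is large, and $R^2\le100n\log n$.

Define $\gamma\ge0$ by $H(1/2-\gamma)=1-d/n$. Pinsker's inequality gives $\gamma\le\sqrt{d/n}$. Put $D=1201\Lambda$, $L=\lceil768D\rceil$ and $\ell=L+R$. Both $\gamma$ and $\ell/n$ are small.

Take a hub of size $\ell$ from Lemma 1. In the cube on the other $n-\ell$ variables, each fiber has density at least

$$2^{-d}(1-2\gamma-2\ell/n)^\ell\ge2^{-d-4\ell\gamma-4\ell^2/n}\ge2^{-3d-6\ell^2/n}.$$

Here we used $1-x\ge2^{-2x}$ on $[0,1/2]$, and $4\ell\gamma\le2d+2\ell^2/n$. Because $\Lambda/n$ is small,

$$3d+6\ell^2/n\le1200\Lambda+12L^2/n\le D.$$

Let $B$ be the projection onto the variables outside the hub. It has length one, and $\kappa(B,S_z)$ is the reciprocal of the density of the fiber, so it is at most $2^D$. Proposition 1 gives a matrix of length at most five and occupancy one, with $n-L-t=n-O(\Lambda)$ rows. ∎

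### 7.7 Proof of Proposition 3

By the central limit theorem, the set $\{x:|x|<n/2-\sqrt n\}$ has density above $2^{-6}$ for large $n$. Let $S$ be a subset of size $\lceil2^{n-d}\rceil$. Suppose $A$ has $n-k$ rows and occupancy one. Then $k\ge d-1$ and $\dim\ker A=k$.

Call two coordinates equivalent if they agree on all of $\ker A$, and let $h$ be the number of classes. Choose $y$ with half of the bits in each class equal to one, rounding down. Adding a kernel vector preserves or complements $y$ on each class. So every point of $y+\ker A$ has weight at least $(n-h)/2$. This coset meets $S$, and hence $h>2\sqrt n$.

Always $h\le2^k$, which gives $k\ge\frac12\log n$. If $A$ has length at most two, its kernel is defined by equations $x_i=x_j$ and $x_i=0$. Then $h\le k+1$, which gives $k\ge2\sqrt n-1$. ∎

### 7.8 Proof of Proposition 4

Use the parameters of Section 7.5. When $w$ is too small for that construction, the bound is trivial. Given the sample $X$, let $J$ be a uniform $\ell$-subset of its support. The probability that $|X|<pn/2$ is at most $2^{n(H(p/2)-\alpha)}=o(1)$.

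Since $S$ is downward closed, an $\ell$-set that is not a $(p/8)$-hub lies in the support of $X$ with probability below $(p/8)^\ell$. So the probability that $|X|\ge pn/2$ and $J$ is not a $(p/8)$-hub is at most

$$(p/8)^\ell\binom n\ell\Big/\binom{\lceil pn/2\rceil}{\ell}\le(p/8)^\ell(4/p)^\ell=2^{-\ell}.$$

The rest of the construction does not inspect $S$, runs in polynomial time, and succeeds with probability at least $1/2$. ∎

### 7.9 Proof of Proposition 5

Form $I$ by including each variable independently with probability $(1-\alpha)/2$. Draw $M=100k^2$ independent uniform patterns on $I$. Let $S$ consist of the assignments whose restriction to $I$ is one of these patterns or the complement of one. All marginals equal $1/2$.

With probability $1-o(1)$, we have $(1-\alpha)n/4\le|I|\le(1-\alpha)n$ and the $2M$ patterns are distinct. On this event $|S|\ge2^{\alpha n}$.

Generate each sample by choosing a pattern index, whether to complement, and the bits outside $I$, all uniformly. On the event above, these are independent uniform samples from $S$.

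The $k$ indices are distinct with probability at least $0.995$. Condition only on this. Then the samples are independent and uniform on $\mathbb F_2^n$, and they are independent of $I$. Hence the returned matrix $A$ is independent of $I$.

Fix $A$, and let $Y$ be $m$ minus the rank of its columns outside $I$. Each row supported within $I$ vanishes on those columns, so $\mathbb EY\ge\beta m$. Only the at most $wm$ nonzero columns affect $Y$, and each changes it by at most one. McDiarmid's inequality gives

$$\Pr[Y\le\beta m/2]\le e^{-\beta^2m/(2w)}.$$

Finally, $|A(S)|\le2M\cdot2^{m-Y}$. Adding the failure probabilities and averaging over $S$ gives a set with the stated property. ∎
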